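# Sharp error accumulation for compositional scores in simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional methods approximate the diffused score of a posterior given $n$ observations by combining $n$ evaluations of a network trained on one observation. Touron et al. (2025) bound the mean squared error of the `GAUSS` rule by a quantity that reaches $n^2$ times the squared individual errors, relative to a target that is exact only in Gaussian models. We bound the error relative to the **true** score, for smooth models that need be neither Gaussian nor log-concave, in terms of the excess **training loss** $\varepsilon^2$. Only the part $\bar\varepsilon^2$ of this loss that is common to all observations is multiplied by $n^2$, and centring the network removes it. We then prove that `GAUSS` has error at least of order $n$ in every regular non-Gaussian model, even with exact inputs. Different weights, computed from the same $n$ evaluations, give error $O(n^2\bar\varepsilon^2+n\varepsilon^2+1)$ at all diffusion times. This rate is minimax optimal whenever $1\le n^2\bar\varepsilon^2+n\varepsilon^2\le n$.

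## 1 Introduction

Score-based simulation-based inference trains a network $s_\phi(\theta,x,t)$ on simulated pairs to approximate the score of the diffused posterior $p_t(\theta\mid x)$. To handle $n$ IID observations without retraining, Geffner et al. (2023) and Linhart et al. (2024) combine the $n$ individual outputs. The accuracy of the combined score then controls that of the backward diffusion.

The closest earlier result is Proposition 2 of Touron et al. (2025), which bounds the mean squared error (MSE) of the `GAUSS` rule of Linhart et al. It leaves aside the error of the Gaussian approximation behind the rule. It also assumes that the network is accurate under the $n$-observation posterior, which training does not measure. Touron et al. (2026) stress that the composite score generally differs from the true one, and analyse annealed Langevin dynamics with the compositional error as an input. For undiffused likelihood scores, Jiang et al. (2025) control error accumulation by centring the network and adding a curvature penalty to its training.

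We address both limitations and determine the optimal worst-case dependence on $n$. Proposition 1 sharpens the bound of Touron et al. (2025) under their own hypotheses. Our main bound, Proposition 2, compares the composite score with the true score under the training loss. Proposition 3 shows that `GAUSS` fails outside Gaussian models, Proposition 4 repairs it, and Proposition 5 gives a lower bound for all composition rules.

## 2 Background on compositional score estimation

Let $\theta_0$ follow a Gaussian prior $\lambda=\mathcal N(m_\lambda,\Sigma_\lambda)$ on $\mathbb R^d$, and let $x_1,\dots,x_n$ be IID from $p(\cdot\mid\theta_0)$. The forward process is $\theta_t=\sqrt\alpha\,\theta_0+\sqrt v\,Z$, where $\alpha=\alpha_t\in(0,1)$, $v=1-\alpha$, and $Z$ is an independent standard Gaussian vector. Expectations and norms $\|\cdot\|_{L^k}$ refer to this joint law. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

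Let $s_0$, $s_j$ and $s_*$ be the scores of $\lambda_t$, $p_t(\cdot\mid x_j)$ and $p_t(\cdot\mid x_{1:n})$ at $\theta_t$. Put $\hat s_j=s_\phi(\theta_t,x_j,t)$ and $e_j=\hat s_j-s_j$. Given estimates $\tilde\Sigma_j$ of $\Sigma_j=\operatorname{Cov}(\theta_0\mid x_j)$, `GAUSS` returns

$$
\hat s=\tilde\Lambda^{-1}\Big(\sum_j\tilde A_j\hat s_j-(n-1)A_0s_0\Big),\qquad \tilde\Lambda=\sum_j\tilde A_j-(n-1)A_0, \tag{1}
$$

where $A_0=\Sigma_\lambda^{-1}+(\alpha/v)I$ and $\tilde A_j=\tilde\Sigma_j^{-1}+(\alpha/v)I$.

Set $B=vA_0$ and $\kappa=\max(\|\Sigma_\lambda\|,\|\Sigma_\lambda^{-1}\|)$, so that $\kappa^{-1}I\preceq B\preceq\kappa I$. With $W_j=\tilde\Sigma_j^{-1}-\Sigma_\lambda^{-1}$, formula (1) becomes

$$
\hat s=s_0+(B+nvK)^{-1}\sum_j(B+vW_j)(\hat s_j-s_0),\qquad K=\frac1n\sum_jW_j. \tag{2}
$$

We study (2) for arbitrary symmetric weights $W_j$, which may depend on $\theta_t$, on all the data and on auxiliary randomness.

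Write $p(x\mid\theta)=e^{-\ell(\theta,x)}$ and $\ell_j=\ell(\cdot,x_j)$. Derivatives are taken in $\theta$. We use two assumptions.

- **(H1)** For every $x$, $\ell(\cdot,x)$ is $C^2$, $\|\nabla^2\ell\|\le L$, and $\nabla^2\ell$ is $\rho$-Lipschitz.
- **(H2)** The Fisher information satisfies $J(\theta)\succeq\mu I$ for all $\theta$, with $\mu>0$.

Gaussian individual posteriors correspond to $\rho=0$. Location models with logistic or Student noise satisfy both assumptions.

The accuracy of the network at time $t$ is described by

$$
\varepsilon^2=\mathbb E|e_1|^2<\infty,\qquad \bar\varepsilon^2=\mathbb E\big|\mathbb E[e_1\mid\theta_t]\big|^2=\mathbb E\big|\mathbb E[\hat s_1\mid\theta_t]-s_0\big|^2\le\varepsilon^2. \tag{3}
$$

The first quantity is the denoising score matching loss minus its minimum. We call the second the *common error*.

## 3 Contributions

We begin in the setting of Touron et al. (2025), where the data and the $\tilde\Sigma_j$ are fixed. Let $A_j$, $\Lambda$ and $s^G$ denote the quantities in (1) computed from exact scores and covariances. Let $\|\cdot\|_x$ be the norm of $L^2(p_t(\cdot\mid x_{1:n}))$. The following is proved in Appendix A.3.

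**Proposition 1 (Fixed-data error).** *Let $a=\|\Lambda^{-1}\|$ and $M_t=\max_{j\ge1}\|A_j\|$. Suppose that $\|e_j\|_x\le\varepsilon_{\rm DSM}$ and $\|\tilde\Sigma_j^{-1}-\Sigma_j^{-1}\|\le\delta$ for all $j$, with $na\delta<1$. Then*

$$
\|\hat s-s^G\|_x\le\frac{na}{1-na\delta}\Big[(M_t+\delta)\varepsilon_{\rm DSM}+\delta\max_{j\ge1}\|s_j-s^G\|_x\Big]. \tag{4}
$$

*The square of the right side never exceeds the bound in Proposition 2 of Touron et al. (2025).*

We now replace $s^G$ by the true score and $\varepsilon_{\rm DSM}$ by (3). The weights are compared with the local curvatures

$$
H_j=\nabla^2\ell_j(m),\qquad m=\mathbb E[\theta_0\mid\theta_t].
$$

For `GAUSS` in a Gaussian model, $W_j-H_j=\tilde\Sigma_j^{-1}-\Sigma_j^{-1}$ is the precision error. The proof of the next result is in Appendix A.4.

**Proposition 2 (Compositional score error).** *Assume (H1), and suppose that $\|W_j\|\le M$ almost surely and $\|W_j-H_j\|_{L^4}\le\delta$ for all $j$. For any $\mu>0$, let $\mathcal E=\{K\succeq\mu I\}$. Then, for all $n$ and $t$,*

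$$
\begin{aligned}
\|\mathbf 1_{\mathcal E}(\hat s-s_*)\|_{L^2}\le\frac{\kappa}{1+\kappa\mu nv}\Big[&\kappa n\bar\varepsilon+\big(\kappa\sqrt{n(1+\kappa Lnv)}+Mnv\big)\varepsilon\\
&+4n\delta\sqrt{\alpha\kappa dv\min(1,\kappa Lnv)}+\sqrt\alpha\,\kappa d\rho\,nv\Big].
\end{aligned} \tag{5}
$$

*In particular, with $C$ depending only on $\kappa,L,M,\mu$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}|\hat s-s_*|^2\big]\le C\left[\frac{n^2\bar\varepsilon^2}{(1+nv)^2}+\frac{n(\varepsilon^2+d\delta^2)}{1+nv}+\alpha d^2\rho^2\right]. \tag{6}
$$

The event $\mathcal E$ can be checked when the rule is run. The bound also covers the `JAC` weights of Linhart et al. (2024). With exact backward covariances these have $\delta=O(\rho d\sqrt v)$, so their contribution to (6) is bounded in $n$ (Appendix A.4.3).

For `GAUSS` in a non-Gaussian model, $\delta$ does not vanish even with exact covariances. The resulting error is real. Define

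$$
\Delta=\mathbb E\big|\nabla\log p(\theta_0\mid x_1)+\Sigma_1^{-1}(\theta_0-\mathbb E[\theta_0\mid x_1])\big|^2 ,
$$

which vanishes exactly when almost every individual posterior is Gaussian. Appendix A.5 proves the following dichotomy.

**Proposition 3 (Error of the Gaussian approximation).** *Assume (H1) and (H2), and run `GAUSS` with exact scores and exact covariances. If $\Delta=0$, then $\hat s=s_*$. Otherwise, at the noise level $v=1/(2\kappa n)$,*

$$
\liminf_{n\to\infty}\frac1n\,\mathbb E|\hat s-s_*|^2\ \ge\ \frac{2\kappa\mu\,\Delta^2}{d(2\kappa+L)^3}>0 .
$$

We always have $\mathbb E|s_*-s_0|^2\le\kappa^2dLn$. At this noise level, `GAUSS` is therefore within a constant factor of the rule that ignores the data.

The proof shows that $K$ should estimate the Fisher information. This can be done with the scores already computed, using the outer-product estimator of Berndt et al. (1974). Let $\Pi$ be the projection onto the centred ball of radius $v^{-1/2}$, and let $[\,\cdot\,]_\mu^L$ clip the eigenvalues of a symmetric matrix to $[\mu,L]$. We call `FISHER` the rule (2) with

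$$
W_1=\dots=W_n=K=\Big[\frac1n\sum_j\hat g_j\hat g_j^\top\Big]_\mu^L,\qquad \hat g_j=\Pi\big(B(\hat s_j-s_0)\big). \tag{7}
$$

It needs valid bounds $\mu$ and $L$, but no preliminary diffusion runs and no derivatives of the network. Its error is bounded in Appendix A.6.

**Proposition 4 (Error in terms of the training loss alone).** *Under (H1) and (H2), for every network, every $n$ and every $t$, `FISHER` satisfies*

$$
\mathbb E|\hat s-s_*|^2\le C\left[\frac{n^2\bar\varepsilon^2}{(1+nv)^2}+\frac{n\varepsilon^2}{1+nv}+\alpha\right], \tag{8}
$$

*where $C$ depends only on $d,\kappa,L,\rho,\mu$.*

There is no precision error, exceptional event or smallness condition in (8).

For the converse, a *rule* is any measurable function of $(\theta_t,x_{1:n})$. It may depend on $t$, the prior, the whole network at all inputs and times, and the exact individual posterior covariances. Fix $d$ and $\rho\ge0$. Let $\mathcal C(\bar\varepsilon,\varepsilon)$ consist of the model–network pairs with prior $\mathcal N(0,I)$ that satisfy (H1) and (H2) with $\mu=1$, $L=2$, and whose errors (3) are at most $\bar\varepsilon^2$ and $\varepsilon^2$ at every time. The proof is in Appendix A.7.

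**Proposition 5 (Minimax error).** *Let $0\le\bar\varepsilon\le\varepsilon\le1$. For every rule, $n$ and $t$,*

$$
\sup_{\mathcal C(\bar\varepsilon,\varepsilon)}\mathbb E|\hat s-s_*|^2\ge\frac{\alpha}{20}\,\frac{\min\{n^2\bar\varepsilon^2,\ n(1+nv)\}+n\varepsilon^2}{(1+nv)^2}. \tag{9}
$$

*Consequently, whenever $n^2\bar\varepsilon^2+n\varepsilon^2\ge1$,*

$$
\inf_{\rm rules}\ \sup_{\mathcal C(\bar\varepsilon,\varepsilon)}\ \sup_t\ \mathbb E|\hat s-s_*|^2\asymp\min\{n,\ n^2\bar\varepsilon^2+n\varepsilon^2\},
$$

*with constants depending only on $d$ and $\rho$.*

**Remark.** The common error can be removed with the simulator. Replacing $s_\phi$ by $s_\phi-\mathbb E[\hat s_1\mid\theta_t]+s_0$ sets it to zero and lowers $\varepsilon^2$ by $\bar\varepsilon^2$. If the conditional mean is estimated from $N$ simulations, (8) holds with $(1+\varepsilon^2)/N$ in place of $\bar\varepsilon^2$ (Appendix A.9). The idea of centring comes from Jiang et al. (2025), and Pang et al. (2023) use a related calibration. At positive noise the observations are dependent given $\theta_t$, so centring does not cancel the cross terms. Lemma 3 controls them without a curvature penalty or any regularity of the network.

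These bounds transfer to sampling (Appendix A.8). Take $\alpha_t=e^{-t}$. Let $\hat\theta(x_{1:n})$ be any estimator, possibly $0$, and put $r^2=\mathbb E|\hat\theta-\theta_0|^2$. Let $\hat p$ be the law, given the data, of $Y_T$, where

$$
dY_\tau=\big(\tfrac12Y_\tau+\hat s(Y_\tau,T-\tau)\big)d\tau+d\mathsf B_\tau,\qquad Y_0\sim\mathcal N\big(\sqrt{\alpha_T}\,\hat\theta,(1-\alpha_T)I\big),
$$

and $\mathsf B$ is a Brownian motion. Assume that, for each data set, $\hat s$ has at most linear growth, uniformly in time.

**Corollary 1 (Sampling error).** *Let $\varepsilon,\bar\varepsilon,\delta$ now denote suprema over $(0,T]$, and put $\omega=T+\log(1+nT)$. Then*

$$
\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_{1:n})\,\|\,\hat p\big)\le\frac{r^2}{2(e^T-1)}+C\big(n\bar\varepsilon^2+\omega\varepsilon^2+b\big).
$$

*Here $b=\omega d\delta^2$ under the assumptions of Proposition 2 with $\rho=0$ and $\mathbb P(\mathcal E)=1$, and $b=\min(T,1)$ under those of Proposition 4.*

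In Gaussian models, centred `GAUSS` started from pure noise at time $T=\log(1+n)$ thus has error $O((\varepsilon^2+\delta^2)\log(1+n)+1/n)$. In non-Gaussian models, centred `FISHER` started at $T=r\le1$ has error $O(r+\varepsilon^2\log(1+n))$. The pilot $\hat\theta$ need not be accurate at the posterior scale $n^{-1/2}$.

**Gaussian illustration.** Take $\lambda=\mathcal N(0,1)$ and $x\sim\mathcal N(\theta,1)$. At $v=1/n$, the bound of Touron et al. (2025) is at least of order $n^2(\varepsilon_{\rm DSM}^2+\delta^2)$ on average over the data. Ours is of order $n^2\bar\varepsilon^2+n(\varepsilon^2+\delta^2)$. After integration over $t\in(0,1]$, the coefficient of the score error drops from $n$ to $\log n$ for a centred network. Appendix A.2 shows that the terms in $\bar\varepsilon$, $\varepsilon$ and $\delta$ of (5) are each attained, up to constants, at every time.

**Conclusion and perspectives.** Quadratic accumulation comes only from the common error. The growing bias of `GAUSS` comes from its weights and can be removed without further network evaluations.

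Several questions remain. The additive $\alpha$ in (8) is not shown to be necessary. For $nv\gg1$, the term in $\varepsilon^2$ is sharp for `GAUSS`, but (9) leaves room for better rules. Proposition 3 concerns the score, not the output law of a sampler. Corollary 1 ignores time discretization and needs a pilot to be informative in non-Gaussian models. Finally, Propositions 2–5 average over the data and assume a Gaussian prior and global derivative bounds.

## A Technical appendices

### A.1 Conditional score identities

We use the inequality of Brascamp and Lieb (1976) in the following form. If $\pi\propto e^{-F}$ and $\nabla^2F\succeq P\succ0$, then $\operatorname{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top P^{-1}\nabla f]$ for $C^1$ functions $f\in L^2(\pi)$. In particular, $\operatorname{Cov}_\pi\preceq P^{-1}$. The next two lemmas are classical.

**Lemma 1.** *Assume (H1), let $x\sim p(\cdot\mid\theta)$, and put $\xi=-\nabla\ell(\theta,x)$. Then*

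$$
\mathbb E_\theta e^{h\cdot\xi}\le e^{L|h|^2/2},\qquad \mathbb E_\theta\xi=0,\qquad J(\theta)=\mathbb E_\theta\xi\xi^\top=\mathbb E_\theta\nabla^2\ell\preceq LI.
$$

*For bounded real $f(x)$, the map $\theta\mapsto\mathbb E_\theta f$ is $C^1$ and $|\nabla\mathbb E_\theta f|^2\le L\operatorname{Var}_\theta f$.*

*Proof.* Taylor's formula gives $p(x\mid\theta+h)=p(x\mid\theta)e^{h\cdot\xi+q}$ with $|q|\le L|h|^2/2$. Integration in $x$ proves the first claim. For $|h|\le1$, the first two derivatives of $p(x\mid\theta+h)$ are dominated by $C(1+|\xi|^2)e^{|\xi|}p(x\mid\theta)$, which is therefore integrable. Differentiating $\int p(x\mid\theta)\,dx=1$ gives the two moment identities. Likewise $\nabla\mathbb E_\theta f=\operatorname{Cov}_\theta(f,\xi)$, and Cauchy–Schwarz concludes. ∎

**Lemma 2.** *Let $\pi\propto e^{-F}$ have mean $c$ and finite covariance $\Gamma$, where $F$ is $C^2$ with bounded Hessian. Then $\mathbb E_\pi\nabla F=0$, $\mathbb E_\pi[\nabla F\,(\theta-c)^\top]=I$, and*

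$$
\mathbb E_\pi\nabla^2F-\Gamma^{-1}=\mathbb E_\pi\big[(\nabla F-\Gamma^{-1}(\theta-c))^{\otimes2}\big]\succeq0.
$$

*Proof.* Since $\nabla F$ has linear growth, the functions $\pi$, $\theta_k\pi$ and $\partial_k\pi$ are integrable together with their gradients. These gradients thus integrate to zero. This gives the first two identities and $\mathbb E_\pi\nabla F\nabla F^\top=\mathbb E_\pi\nabla^2F$. Expanding the square gives the third. ∎

Let $\mathbb E_0$, $\mathbb E_j$ and $\mathbb E_*$ denote conditioning on $\theta_t$, $(\theta_t,x_j)$ and $(\theta_t,x_{1:n})$. Put $\xi_j=-\nabla\ell_j(\theta_0)$ and $\zeta=\theta_0-m$. Given $\theta_t$, we have $\zeta\sim\mathcal N(0,vB^{-1})$. Tweedie's formula, followed by Lemma 2 for the conditional laws of $\theta_0$, gives

$$
s_j-s_0=\frac{\sqrt\alpha}{v}\mathbb E_j\zeta=\sqrt\alpha B^{-1}\mathbb E_j\xi_j,\qquad
s_*-s_0=\frac{\sqrt\alpha}{v}\mathbb E_*\zeta=\sqrt\alpha B^{-1}\mathbb E_*\sum_j\xi_j. \tag{10}
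$$

The second form of each identity is a version of the target score identity (De Bortoli et al., 2024).

By Lemma 1, every moment of $\xi_j$ is bounded in terms of $d$ and $L$. Each coordinate of $\sum_j\xi_j$ is sub-Gaussian with variance proxy $nL$, so its fourth moment is at most $16(nL)^2$. Hence

$$
\|\zeta\|_{L^4}^2\le2\kappa dv,\qquad \Big\|\sum_j\xi_j\Big\|_{L^2}\le\sqrt{ndL},\qquad \Big\|\sum_j\xi_j\Big\|_{L^4}\le2\sqrt{ndL}. \tag{11}
$$

In particular, $\mathbb E|s_j-s_0|^2\le\alpha\kappa^2dL$ and $\mathbb E|s_*-s_0|^2\le\alpha\kappa^2dLn$.

### A.2 Gaussian test case

Let $\lambda=\mathcal N(0,1)$ and $x\sim\mathcal N(\theta,1)$, and let $\bar x$ be the sample mean. Then $B=H_j=1$, $\mathbb E(\bar x-m)^2=(1+nv)/n$, and

$$
s_j-s_0=\frac{\sqrt\alpha\,(x_j-m)}{1+v},\qquad s_*-s_0=\frac{\sqrt\alpha\,n(\bar x-m)}{1+nv}.
$$

Substitution in (2) gives the following exact errors.

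| Perturbation | MSE of `GAUSS` |
|---|---|
| $W_j=1$, $e_j=\bar\varepsilon$ | $\dfrac{(1+v)^2n^2\bar\varepsilon^2}{(1+nv)^2}$ |
| $W_j=1$, $e_j=\varepsilon(x_j-m)/\sqrt{1+v}$ (no common error) | $\dfrac{(1+v)n\varepsilon^2}{1+nv}$ |
| $W_j=1+\delta$, $e_j=0$ | $\dfrac{\alpha n(n-1)^2v^2\delta^2}{(1+v)^2(1+nv)(1+nv+nv\delta)^2}$ |

For $n\ge2$ and $0\le\delta\le1$, these match the squares of the corresponding terms of (5) up to absolute constants.

### A.3 Proof of Proposition 1

The definition of $s^G$ reads $\sum_jA_j(s_j-s^G)=(n-1)A_0(s_0-s^G)$. Combining it with (1) gives

$$
\tilde\Lambda(\hat s-s^G)=\sum_j\tilde A_je_j+\sum_j(\tilde A_j-A_j)(s_j-s^G).
$$

Since $\|\tilde\Lambda-\Lambda\|\le n\delta$, the Neumann series gives $\|\tilde\Lambda^{-1}\|\le a/(1-q)$ with $q=na\delta$. This proves (4).

Let $S=\max_{j\ge1}\|s_j\|_x$ and $S_0=\|s_0\|_x$. With its smallest admissible constants, the earlier bound is the square of

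$$
(n-1)aS_0\frac{q\|A_0\|}{1-q}+na(S+\varepsilon_{\rm DSM})\Big(\delta+\frac{q(M_t+\delta)}{1-q}\Big)+naM_t\varepsilon_{\rm DSM}.
$$

This equals the right side of (4) with the maximum replaced by

$$
S+a\big(nM_tS+(n-1)\|A_0\|S_0\big).
$$

The last expression is at least $S+\|s^G\|_x$, which dominates that maximum. ∎

### A.4 Proof of Proposition 2

#### A.4.1 Intermediate results

**Lemma 3 (Accumulation).** *Under (H1),*

$$
\mathbb E\Big|\sum_je_j\Big|^2\le n^2\bar\varepsilon^2+n(1+\kappa Lnv)\varepsilon^2.
$$

*Proof.* Put $h=\mathbb E[e_1\mid\theta_0,\theta_t]$ and $\bar e=\mathbb E_0e_1$. The $e_j$ are IID given $(\theta_0,\theta_t)$, so orthogonality gives

$$
\mathbb E\Big|\sum_je_j\Big|^2=n\,\mathbb E|e_1-h|^2+n^2\,\mathbb E|h-\bar e|^2+n^2\bar\varepsilon^2.
$$

Fix $\theta_t$. Then $\theta_0$ is Gaussian with covariance at most $\kappa vI$, and $x_1$ given $\theta_0$ still has law $p(\cdot\mid\theta_0)$. For bounded $f$, the Brascamp–Lieb inequality and Lemma 1 give

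$$
\operatorname{Var}\big(\mathbb E_{\theta_0}f\,\big|\,\theta_t\big)\le\kappa vL\;\mathbb E_0\big[\operatorname{Var}_{\theta_0}f\big].
$$

Both sides are continuous in $f$ for the $L^2$ norm under the law of $x_1$ given $\theta_t$. The inequality therefore extends to square-integrable $f$. Apply it to each coordinate of $e_1$ and average over $\theta_t$:

$$
\mathbb E|h-\bar e|^2\le\kappa vL\,\mathbb E|e_1-h|^2.
$$

Since $\mathbb E|e_1-h|^2\le\varepsilon^2$, the claim follows. ∎

**Lemma 4 (Error identity).** *Assume (H1). Whenever $B+nvK$ is invertible,*

$$
(B+nvK)(\hat s-s_*)=\sum_j(B+vW_j)e_j+\mathcal M+\mathcal R,\qquad \mathcal M=v\sum_j(W_j-H_j)(s_j-s_*), \tag{12}
$$

*where $\mathcal R$ depends on neither the network nor the weights, and $\|\mathcal R\|_{L^2}\le\sqrt\alpha\,\kappa d\rho\,nv$.*

*Proof.* Write $-\xi_j=\nabla\ell_j(m)+H_j\zeta+R_j$, where $|R_j|\le\rho|\zeta|^2/2$. Put $\bar H=n^{-1}\sum_jH_j$. Inserting the expansion in (10) gives

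$$
\begin{aligned}
(B+vH_j)(s_j-s_0)&=-\sqrt\alpha\,\big(\nabla\ell_j(m)+\mathbb E_jR_j\big),\\
(B+nv\bar H)(s_*-s_0)&=-\sqrt\alpha\sum_j\big(\nabla\ell_j(m)+\mathbb E_*R_j\big).
\end{aligned} \tag{13}
$$

Summing the first line over $j$ and subtracting the second cancels the gradients and leaves

$$
\mathcal R:=\sqrt\alpha\sum_j(\mathbb E_*-\mathbb E_j)R_j.
$$

By (2), the left side of (12) is

$$
\sum_j(B+vW_j)(e_j+s_j-s_0)-(B+nvK)(s_*-s_0).
$$

Writing $W_j=H_j+(W_j-H_j)$ gives (12). Each $\mathbb E_*-\mathbb E_j$ is an orthogonal projection in $L^2$, and $\|R_j\|_{L^2}\le\rho\kappa dv$ by (11). This bounds $\mathcal R$. ∎

We will also use the decomposition

$$
\mathcal M=v\sum_j(W_j-H_j)(s_j-s_0)+nv(\bar H-K)(s_*-s_0). \tag{14}
$$

If $\|W_j\|\le M$, its first term has $L^2$ norm at most $(M+L)\kappa\sqrt{\alpha dL}\;nv$.

#### A.4.2 Proof of the bound

On $\mathcal E$, we have $\|(B+nvK)^{-1}\|\le\kappa/(1+\kappa\mu nv)$. By Lemma 3, the first term on the right of (12) has $L^2$ norm at most

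$$
\kappa n\bar\varepsilon+\kappa\sqrt{n(1+\kappa Lnv)}\,\varepsilon+Mnv\varepsilon.
$$

Since $s_j-s_0=\mathbb E_j(s_*-s_0)$, the two forms of (10), together with (11), give

$$
v\|s_j-s_*\|_{L^4}\le2v\|s_*-s_0\|_{L^4}\le4\sqrt{\alpha\kappa dv\min(1,\kappa Lnv)}.
$$

By Hölder's inequality, $\|\mathcal M\|_{L^2}$ is at most $n\delta$ times the last quantity. Adding the bound on $\mathcal R$ proves (5). Squaring and using $nv\le1+nv$ and $v\le1$ gives (6). ∎

#### A.4.3 The `JAC` weights

With exact backward covariances $\Gamma_j=\operatorname{Cov}(\theta_0\mid\theta_t,x_j)$, these weights are $W_j=\Gamma_j^{-1}-B/v$. Lemma 2 gives $W_j\preceq LI$. If $v<1/(\kappa L)$, Brascamp–Lieb gives $W_j\succeq-LI$. Otherwise $W_j\succeq-B/v\succeq-\kappa^2LI$. Thus $M=\kappa^2L$ is admissible.

The second identity of Lemma 2 reads

$$
(B/v+H_j)\Gamma_j+\mathbb E_j\big[R_j(\zeta-\mathbb E_j\zeta)^\top\big]=I.
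$$

Multiplying on the right by $\Gamma_j^{-1}$ and applying Cauchy–Schwarz gives $\|W_j-H_j\|^2\le\|\Gamma_j^{-1}\|\,\mathbb E_j|R_j|^2$. Since $\|\Gamma_j^{-1}\|\le(\kappa+L)/v$ and $\|R_j\|_{L^4}\le2\rho\kappa dv$, we may take $\delta=2\rho\kappa d\sqrt{(\kappa+L)v}$.

### A.5 Proof of Proposition 3

If $\Delta=0$, each $\ell_j$ is almost surely quadratic, so $W_j=H_j$ and $R_j=0$. The matrix $(B+nvK)/v$ is then the precision of $\theta_0$ given $(\theta_t,x_{1:n})$. It is invertible, and (12) gives $\hat s=s_*$. Now suppose $\Delta>0$.

*Step 1: the weights miss the Fisher information.* Apply Lemma 2 to $p(\cdot\mid x_1)$, with $W_1=\Sigma_1^{-1}-\Sigma_\lambda^{-1}$. The matrix $\mathbb E[\nabla^2\ell_1(\theta_0)\mid x_1]-W_1$ is positive semidefinite and has expected trace $\Delta$. In particular, $-\kappa I\preceq W_1\preceq LI$. Put $w=\mathbb E[W_1\mid\theta_0]$ and $J=J(\theta_0)$. By Lemma 1, $\mathbb E\operatorname{tr}(J-w)=\Delta$, so

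$$
\mathbb E\|J-w\|_F^2\ge\Delta^2/d. \tag{15}
$$

*Step 2: the limit of the true score.* Let $u=1/(2\kappa)$ and $v=u/n$. Then $B\to I$. The law of large numbers given $\theta_0$, together with $\|H_j-\nabla^2\ell_j(\theta_0)\|\le\rho|\zeta|$, gives $K\to w$ and $\bar H\to J$ in probability. Moreover,

$$
B\zeta=v\Sigma_\lambda^{-1}(\theta_0-m_\lambda)-\sqrt{\alpha v}\,Z,
$$

so $\sqrt n\,\zeta\to-\sqrt u\,Z$. The second line of (13) can be rewritten as

$$
(B+u\bar H)(s_*-s_0)=\sqrt\alpha\Big[\sum_j\xi_j+n\bar H\zeta+\sum_j(R_j-\mathbb E_*R_j)\Big].
$$

The last sum is bounded in $L^2$. Given $\theta_0$, the $\xi_j$ are IID, centred, have covariance $J$, and are independent of $Z$. The conditional central limit theorem therefore gives, jointly with $(J,w)$,

$$
\frac{s_*-s_0}{\sqrt n}\ \Rightarrow\ V=(I+uJ)^{-1}\big(J^{1/2}Z'-\sqrt u\,JZ\big),
$$

where $Z'$ is an independent standard Gaussian vector. Given $\theta_0$, the vector $V$ is centred with covariance $J(I+uJ)^{-1}\succeq\mu(1+uL)^{-1}I$.

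*Step 3: the limit of the error.* We have $B+uK\succ0$ and $\frac12I\preceq I+uw\preceq(1+uL)I$. Both $\mathcal R$ and the first term of (14) are bounded in $L^2$. Hence (12) gives

$$
\frac{\hat s-s_*}{\sqrt n}\ \Rightarrow\ u(I+uw)^{-1}(J-w)V.
$$

Second moments are lower semicontinuous under weak convergence, so

$$
\liminf_n\frac1n\mathbb E|\hat s-s_*|^2\ge\frac{u^2\mu}{(1+uL)^3}\,\mathbb E\|J-w\|_F^2.
$$

Inserting (15) and $u=1/(2\kappa)$ concludes. ∎

### A.6 Proof of Proposition 4

Here $C$ denotes constants depending only on $d,\kappa,L,\rho,\mu$.

#### A.6.1 Intermediate result

**Lemma 5.** *Under (H1) and (H2), the matrix $K$ of (7) satisfies*

$$
\|(K-\bar H)\zeta\|_{L^2}\le C\big(\sqrt v\,\varepsilon+v+\sqrt{v/n}\big).
$$

*Proof.* If $v\ge1/(2\kappa L)$, the left side is at most $2L\sqrt{\kappa dv}\le Cv$. Assume $v<1/(2\kappa L)$ and write $J=J(\theta_0)$.

*Step 1: exact scores.* Define

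$$
g_j=\Pi\big(B(s_j-s_0)\big)=\Pi\big(\sqrt\alpha\,\mathbb E_j\xi_j\big),\qquad K^\circ=\frac1n\sum_jg_jg_j^\top,\qquad D=\|K^\circ-J\|_F.
$$

We have $|\xi_j+\nabla\ell_j(m)|\le L|\zeta|$, and $\nabla\ell_j(m)$ is a function of $(\theta_t,x_j)$. Thus $\|\mathbb E_j\xi_j-\xi_j\|_{L^8}\le2L\|\zeta\|_{L^8}\le C\sqrt v$. Also $1-\sqrt\alpha\le v$, and $|\Pi y-y|\le\sqrt v\,|y|^2$ for every $y$. The moment bounds on $\xi_j$ then give $\|g_j-\xi_j\|_{L^8}\le C\sqrt v$.

By Hölder's inequality, $K^\circ$ is within $C\sqrt v$ of $n^{-1}\sum_j\xi_j\xi_j^\top$ in $L^4$. By (H1), $\bar H$ is within $C\sqrt v$ of $n^{-1}\sum_j\nabla^2\ell_j(\theta_0)$ in $L^4$. Given $\theta_0$, both are averages of IID matrices with mean $J$ and uniformly bounded fourth moments. Therefore

$$
\|D\|_{L^4}+\|\bar H-J\|_{L^4}\le C\big(\sqrt v+n^{-1/2}\big). \tag{16}
$$

*Step 2: learned scores.* Put $\eta_j=\hat g_j-g_j$ and $G=n^{-1}\sum_j|\eta_j|^2$. Use $\|XY^\top\|_F\le\|X\|_F\|Y\|$ for the matrices with columns $\eta_j/\sqrt n$ and $g_j/\sqrt n$. Since $\|K^\circ\|\le L+D$, we obtain

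$$
\Big\|\frac1n\sum_j\hat g_j\hat g_j^\top-J\Big\|_F\le D+2\sqrt{G(L+D)}+G\le2D+2\sqrt{LG}+2G.
$$

Clipping is the Frobenius projection onto the convex set $\{\mu I\preceq X\preceq LI\}$, which contains $J$. The same bound thus holds for $\|K-J\|$. We also have $\|K-J\|\le L$. Treating $G\le L$ and $G>L$ separately gives

$$
\|K-J\|\le2D+4\sqrt{LG}. \tag{17}
$$

*Step 3: the product of $G$ and $|\zeta|^2$.* Only a second moment of $e_1$ is available, so we condition on one observation. By exchangeability,

$$
\mathbb E\big[G|\zeta|^2\big]=\mathbb E\big[|\eta_1|^2\,\mathbb E_1|\zeta|^2\big].
$$

The potential of $\theta_0$ given $(\theta_t,x_1)$ has Hessian at least $B/v-LI\succeq(2\kappa v)^{-1}I$. Brascamp–Lieb and (10) give

$$
\mathbb E_1|\zeta|^2\le2\kappa dv+\kappa^2v^2|\mathbb E_1\xi_1|^2.
$$

The projection $\Pi$ ensures that $|\eta_1|\le\min(\kappa|e_1|,2v^{-1/2})$. Use $|\eta_1|^2\le\kappa^2|e_1|^2$ against the first term and $|\eta_1|^2\le2\kappa v^{-1/2}|e_1|$ against the second. By Cauchy–Schwarz,

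$$
\mathbb E\big[G|\zeta|^2\big]\le C\big(v\varepsilon^2+v^{3/2}\varepsilon\big)\le C\big(v\varepsilon^2+v^2\big). \tag{18}
$$

Finally, (17) gives

$$
|(K-\bar H)\zeta|\le\big(2D+\|\bar H-J\|\big)|\zeta|+4\sqrt{LG}\,|\zeta|.
$$

Bound the first term by Hölder's inequality, (11) and (16), and the second by (18). ∎

#### A.6.2 Proof of the bound

By construction, $\mu I\preceq K\preceq LI$. We can therefore bound the inverse matrix, the network term and $\mathcal R$ in (12) as in Appendix A.4.2, with $M=L$.

Since $K$ and $\bar H$ are functions of $(\theta_t,x_{1:n})$, identity (10) shows that the second term of (14) equals $n\sqrt\alpha\,\mathbb E_*[(\bar H-K)\zeta]$. Lemma 5 then gives

$$
\|\mathcal M\|_{L^2}\le C\sqrt\alpha\,\big(n\sqrt v\,\varepsilon+nv+\sqrt{nv}\big).
$$

Using $nv\le n\sqrt v\le\sqrt{n(1+nv)}$, we obtain

$$
\|\hat s-s_*\|_{L^2}\le\frac{C}{1+nv}\Big[n\bar\varepsilon+\sqrt{n(1+nv)}\,\varepsilon+\sqrt\alpha\,(1+nv)\Big].
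$$

Squaring proves (8). ∎

### A.7 Proof of Proposition 5

We use Le Cam's two-point method. It suffices to treat $d=1$, since we can append independent coordinates that follow Appendix A.2 with exact scores.

Let $x=(x',x'')$ have conditionally independent components $x'\sim\mathcal N(\theta+b',1)$ and $x''\sim\mathcal N(c\theta+b'',1)$, with $0\le c\le1$. These models satisfy (H1) and (H2) with the required constants. The individual posterior variance is $1/(2+c^2)$, and (13) gives

$$
s_*=s_0+\sqrt\alpha\,n\,\frac{(\bar x'-b'-m)+c(\bar x''-b''-cm)}{1+nv(1+c^2)}.
$$

In every model and at every time, take the network $s_\phi=s_0+\sqrt\alpha\,(x'-m)/(1+v)$. A rule then uses the same function $\hat s$ in any two models with the same $c$.

Suppose two such models have true scores that differ by a constant $2\gamma$, and densities $p_\pm$ for $(\theta_t,x_{1:n})$. The two squared errors sum to at least $2\gamma^2$ at every point. The larger risk is therefore at least $\gamma^2\int\min(p_+,p_-)$. For Gaussian laws with a common covariance and Mahalanobis distance at most $2$, this overlap is at least $2\Phi(-1)>0.3$, where $\Phi$ is the standard normal distribution function.

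*First pair.* Take $c=b''=0$ and $b'=\pm\beta$, where $\beta^2=\min(\bar\varepsilon^2,v+1/n)$ is computed at the time under consideration. At every time, the network error is a constant of modulus at most $\beta$. Both pairs thus belong to $\mathcal C(\bar\varepsilon,\varepsilon)$.

Given $\theta_t$, the vector $x'_{1:n}$ has law $\mathcal N((m\pm\beta)\mathbf 1,I+v\mathbf 1\mathbf 1^\top)$, and $x''_{1:n}$ is independent noise. The Mahalanobis distance is $2\beta\sqrt{n/(1+nv)}\le2$. With $\gamma=\sqrt\alpha\,n\beta/(1+nv)$, the larger risk is at least

$$
0.3\,\alpha\,\frac{\min\{n^2\bar\varepsilon^2,n(1+nv)\}}{(1+nv)^2}.
$$

*Second pair.* Take $c=\varepsilon$, $b'=0$ and $b''=\pm n^{-1/2}$. The network is the exact score given $x'$ alone, so its common error is zero. By (10), its squared error at any time is

$$
\frac{\alpha}{v^2}\Big(\frac{v}{1+v}-\frac{v}{1+v+v\varepsilon^2}\Big)\le\varepsilon^2.
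$$

Given $(\theta_0,\theta_t)$, the two laws of the data are at Mahalanobis distance $2$. Integrating out $\theta_0$ can only increase their overlap. Here $\gamma\ge\sqrt{\alpha n}\,\varepsilon/(1+2nv)$, so the larger risk is at least $0.075\,\alpha n\varepsilon^2/(1+nv)^2$.

Since $\max(0.3X,0.075Y)\ge(X+Y)/20$ for $X,Y\ge0$, this proves (9). Letting $v\to0$ gives the lower half of the minimax statement. For the upper half, use `FISHER` when $n^2\bar\varepsilon^2+n\varepsilon^2\le n$. Otherwise use $\hat s=s_0$, whose risk is at most $2dn$. ∎

### A.8 Proof of Corollary 1

Linear growth ensures that the backward equation has a unique weak solution. The standard Girsanov bound (Song et al., 2021; see Chen et al., 2023, for the localization argument) states that, for fixed data,

$$
\mathrm{KL}\big(p(\cdot\mid x_{1:n})\|\hat p\big)\le\mathrm{KL}\big(p_T(\cdot\mid x_{1:n})\|\operatorname{Law}(Y_0)\big)+\frac12\int_0^T\|\hat s-s_*\|_x^2\,dt.
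$$

By convexity of the divergence, the first term has expectation at most

$$
\frac{\alpha_Tr^2}{2(1-\alpha_T)}=\frac{r^2}{2(e^T-1)}.
$$

Since $v\ge t/(1+t)$, we have $1+nv\ge(1+nt)/2$ for $t\le1$ and $1+nv\ge n/2$ for $t\ge1$. Hence

$$
\int_0^T\frac{n^2\,dt}{(1+nv)^2}\le4(n+T),\qquad\int_0^T\frac{n\,dt}{1+nv}\le2\omega,\qquad\int_0^T\alpha_t\,dt\le\min(T,1).
$$

Integrating (6) or (8), and using $T\bar\varepsilon^2\le\omega\varepsilon^2$, concludes. ∎

### A.9 Discussion on centring

Given $\theta_t$, draw independent $\theta_k'\sim\mathcal N(m,vB^{-1})$ and simulate $x_k'\sim p(\cdot\mid\theta_k')$, for $k=1,\dots,N$. Replace the network by

$$
s_\phi(\theta_t,x,t)-\frac1N\sum_ks_\phi(\theta_t,x_k',t)+s_0.
$$

Its error is $e_1-\mathbb E_0e_1+\chi$, where $\chi=\mathbb E_0\hat s_1-N^{-1}\sum_ks_\phi(\theta_t,x_k',t)$. The vector $\chi$ is a function of $\theta_t$ and an independent seed, and

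$$
\mathbb E|\chi|^2\le\frac{\mathbb E|\hat s_1-s_0|^2}{N}\le\frac{(\varepsilon+\kappa\sqrt{dL})^2}{N}.
$$

Given the seed, the new common error is $\mathbb E[|\chi|^2\mid\text{seed}]$. The new excess loss is that quantity plus $\varepsilon^2-\bar\varepsilon^2$. Apply Proposition 4 conditionally on the seed and average. Since $1+nv\le2n$, this gives

$$
\mathbb E|\hat s-s_*|^2\le C\left[\frac{n^2(1+\varepsilon^2)}{N(1+nv)^2}+\frac{n\varepsilon^2}{1+nv}+\alpha\right].
$$

For $0<\varepsilon\le1$, taking $N\ge n/\varepsilon^2$ simulations per evaluation makes the first term at most twice the second. By Proposition 5, the network and the individual covariances alone do not suffice to remove the common error.
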